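\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Xx}{\mathcal{X}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dhead}{d_{\mathrm{head}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}

\title{A Single Looped Transformer Block\\ is a Universal In-context Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

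\begin{document}
\maketitle

\begin{abstract}
Transformers of fixed embedding dimension can approximate every continuous in-context mapping, uniformly in the number of tokens. In the known constructions, the network is rebuilt for each target and each precision, and its number of parameters is unbounded. We show that one block suffices. For input dimension $d$ and output dimension $d'$, we give an explicit block with one scalar attention head, embedding dimension $d+d'+2$, and a ReLU MLP with $O(d+d')$ nonzero weights. The normalized target enters through a single real bias of the input embedding. No parameter depends on the precision: as the block is iterated, its output converges uniformly to the target, and the tokens stay in a fixed cube. For targets that are $\alpha$-H\"older in the Wasserstein distance, the error after $L$ iterations is $O((\log L)^{-\alpha/d})$ over all contexts. This order is optimal, even among ReLU transformers with polynomially many in $L$ untied parameters. With the same bias, and for every $n$, the error on contexts of $n$ tokens is $O((\log L/L)^{\alpha/(nd)})$. We also show that the pointwise limits of the iteration are exactly the mappings of Baire class one, so that neither continuity nor a compact domain is needed for convergence. The same block and the same bias work under a causal mask.
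\end{abstract}

\section{Introduction}

A transformer \cite{vaswani} applies one set of weights to contexts of any length. Furuya, de Hoop and Peyr\'e \cite{FHP} proved a universality theorem that reflects this feature. They encode the context as a probability measure $\mu$ on $\RR^d$, and approximate any continuous mapping $(\mu,x)\mapsto\Lambda^\star(\mu,x)\in\RR^{d'}$ on a compact token domain, using embedding dimension $d+3d'$ and $d'$ heads per layer. These two numbers do not depend on the precision. The weights, the number of distinct layers and the sizes of the MLPs do depend on it, in an uncontrolled way. In this paper we remove that dependence. All layers are copies of one block, chosen before the target, and a higher precision only requires more iterations.

\paragraph{Universality, from narrow networks to iterated networks.}
Classical approximation theorems let the width of a network grow \cite{pinkus}. Hanin and Sellke \cite{hanin} fix the width and let the depth grow, by accumulating maxima and minima of affine functions in one coordinate. Zhang, Lu and Zhao \cite{zhang} repeat a ReLU block of fixed size, whose weights depend on the target and on the number of repetitions. Hutter, Abadie and B\"olcskei \cite{hutter} propose to choose the weights before the precision, and do so for recurrent networks with a scalar input. The idea of storing an infinite sequence of instructions in the digits of one real weight goes back to Siegelmann and Sontag \cite{siegelmann}. We use this idea, as well as the accumulation device of \cite{hanin}.

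\paragraph{Universality of transformers.}
For a fixed number of tokens, universality was proved in \cite{yun}, and a general quantitative theory is developed in \cite{defeo}. To treat all lengths at once, it is convenient to let attention act on measures \cite{vuckovic,sander,castin}. In this setting, the theorem of \cite{FHP} has been followed by results for Lipschitz-constrained transformers \cite{FMS} and for measure-to-measure operators over unbounded token domains \cite{FNC}. For causal models on regular sequences, \cite{FHP2} obtains the rate $(\log\log P/\log P)^{\beta/(d+2)}$ for $\beta$-smooth targets, with a shallow network of $P$ parameters. The fixed-width variant in that work uses dimension $d+1+3d'$ and up to $d'$ heads. In all these approximation results, the network is chosen after the precision.

\paragraph{Transformers with shared or frozen weights.}
Sharing weights across depth was introduced in \cite{dehghani}. Such looped transformers can execute programs written in their input sequence \cite{giannou}. Xu and Sato \cite{xu} prove that they approximate continuous equivariant maps in $L^p$ at a fixed length, with a block that depends on the target and on the precision. Frozen transformers can also be steered by a prompt \cite{petrov}, or made to simulate other transformers through the choice of the embedding \cite{liu}. Marcotte and Bruna \cite{marcotte} show that two frozen attention blocks suffice to interpolate finite collections of sequences. To our knowledge, none of these works provides a block whose iterates converge to a prescribed in-context mapping uniformly over all context lengths.

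\subsection{Our contributions}

Theorem~\ref{thm:main} strengthens \cite[Theorem~1]{FHP} by exchanging its quantifiers. The block comes first, then one real number is chosen for the target, and the conclusion holds for every precision. The theorem also removes the limitations pointed out in \cite{FHP}: there is one head whatever the output dimension, the size of the MLP is explicit, the tokens are bounded a priori, and the estimate is quantitative. Theorem~\ref{thm:lower} shows that the rate over all contexts is optimal, and that the rate at each fixed length is optimal up to a logarithm for the number of bits used. Theorem~\ref{thm:baire} identifies all possible pointwise limits of the iteration. Theorem~\ref{thm:masked} treats masked attention.

\subsection{Notation}

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and maximum norms, and $\sigma(t)\eqdef\max(t,0)$. We set $\Omega\eqdef[0,1]^d$; other domains are discussed in Remarks~\ref{rem:general} and~\ref{rem:examples}. The space of inputs and its metric are
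\[
\Xx\eqdef\Pp(\Omega)\times\Omega,\qquad
\rho\big((\mu,x),(\nu,\bar x)\big)\eqdef W_1(\mu,\nu)+|x-\bar x| .
\]
This space is compact, and $W_1$ metrizes the weak$^*$ topology. The inputs that arise from $n$ tokens form the compact set
\[
\Xx_n\eqdef\Big\{\Big(\frac1n\sum_{i=1}^n\delta_{x_i},\,x_1\Big):x_1,\dots,x_n\in\Omega\Big\},
\]
and we put $\Xx_\infty\eqdef\Xx$. For a continuous $h:\Xx\to[0,1]^{d'}$, we define
\[
\omega_h(\delta)\eqdef\sup_{\rho(p,q)\le\delta}|h(p)-h(q)|_\infty,
\qquad
\bar\omega_h(\delta)\eqdef\omega_h(\delta)+\delta .
\]
Constants $C$ depend only on $(d,d')$, and constants $C_n$ may also depend on $n$, with $C_\infty\eqdef C$. They may change from line to line. The known results that we use are stated in Appendix~\ref{app:basic}.

\section{Measure-theoretic in-context mappings}

\subsection{Attention and composition}

We use the formalism of \cite{FHP}. An attention layer on $\RR^{\din}$ has parameters $\theta=(W^h,K^h,Q^h,V^h)_{h=1}^H$, where $Q^h,K^h\in\RR^{k\times\din}$, $V^h\in\RR^{\dhead\times\din}$ and $W^h\in\RR^{\din\times\dhead}$. It is the in-context mapping
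\begin{equation}\label{eq:att}
\Gamma_\theta(\mu,z)\eqdef z+\sum_{h=1}^HW^h\,
\frac{\int e^{\dotp{Q^hz}{K^hz'}/\sqrt k}\,V^hz'\dd\mu(z')}{\int e^{\dotp{Q^hz}{K^hz'}/\sqrt k}\dd\mu(z')} .
\end{equation}
For an empirical measure, this is the usual softmax attention with a skip connection. A ReLU MLP $F_\xi$ alternates affine maps with coordinatewise applications of $\sigma$, and ignores the context. Each layer also moves the tokens of the context, so layers are composed by the rule
\[
(\Gamma_2\diamond\Gamma_1)(\mu,z)\eqdef\Gamma_2\big(\Gamma_1(\mu,\cdot)_\sharp\mu,\ \Gamma_1(\mu,z)\big).
\]
A ReLU transformer is a finite $\diamond$-composition of attention layers and ReLU MLPs. It is continuous on $\Xx$.

\subsection{Looped transformers}

Let $m\eqdef d+d'+2$, and write a token of $\RR^m$ as
\[
z=(r,u,y,s)\in\RR^d\times\RR\times\RR^{d'}\times\RR .
\]
We use the embedding $E_s(x)\eqdef(x,0,0,s)$ and the readout $\Pi(z)\eqdef y$. Iterating a block $F_\xi\diamond\Gamma_\theta$ on $\RR^m$ gives the transformer
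\begin{equation}\label{eq:looped}
T_{s,L}\eqdef\Pi\diamond\underbrace{(F_\xi\diamond\Gamma_\theta)\diamond\dots\diamond(F_\xi\diamond\Gamma_\theta)}_{L\text{ times}}\diamond E_s .
\end{equation}
The block receives no iteration index and no further input.

\section{Universality in the unmasked case}\label{sec:unmasked}

\subsection{Statement of the result and discussion}

\begin{theorem}\label{thm:main}
For all $d,d'\ge1$, there exist an attention layer $\Gamma_\theta$ with
\[
\din(\theta)=d+d'+2,\qquad H(\theta)=\dhead(\theta)=k(\theta)=1,
\]
and a ReLU MLP $F_\xi$ with two hidden layers and $O(d+d')$ neurons and nonzero weights, with the following property. For every continuous $\Lambda^\star:\Xx\to[0,1]^{d'}$, there exists $s\in[0,1)$ such that, for all $L\ge2$ and all $n\in\NN$,
\begin{align}
\sup_{\Xx}|T_{s,L}-\Lambda^\star|_\infty&\le C\,\bar\omega_{\Lambda^\star}\big((\log L)^{-1/d}\big),\label{eq:rate-all}\\
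\sup_{\Xx_n}|T_{s,L}-\Lambda^\star|_\infty&\le C_n\,\bar\omega_{\Lambda^\star}\big((\log L/L)^{1/(nd)}\big).\label{eq:rate-n}
\end{align}
In particular, $T_{s,L}\to\Lambda^\star$ uniformly on $\Xx$. Moreover, every token lies in $[-8,8]^m$ at every layer.
\end{theorem}

\begin{remark}[General compact domains]\label{rem:general}
Let the token domain be any compact subset of $\RR^d$, and let $\Lambda^\star$ be any continuous mapping with values in $\RR^{d'}$. Rescale the domain and the range affinely into unit cubes, and extend the target to $\Xx$ by Tietze's theorem. The rescalings are absorbed in $E_s$ and $\Pi$, and the block is unchanged. Since $d+d'+2\le d+3d'$, Theorem~\ref{thm:main} implies \cite[Theorem~1]{FHP} with ReLU MLPs.
\end{remark}

The same $s$ gives \eqref{eq:rate-all} and all the bounds \eqref{eq:rate-n}. Thus, for a H\"older target, the slow rate that is unavoidable over all contexts coexists with a polynomial rate at each length.

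The price of having a single parameter is its arithmetic precision. The first $L$ iterations read $L$ digits of $s$ in a fixed base, and the remaining digits can be discarded without changing $T_{s,L}$. Theorem~\ref{thm:lower}(b) shows that this number of digits cannot be reduced by more than a logarithmic factor.

\subsection{Proof of Theorem~\ref{thm:main}}

We first build a block that executes a list of instructions stored in $s$. We then write instructions that compute lower bounds for $\Lambda^\star$, one at a time, and keep their running maximum in $y$.

\paragraph{The block.}
We call the coordinates of $(r,u,y)$ registers. We write $\avg(r_1)$ for the mean of the register $r_1$ over the current context. The following instructions are applied to all tokens simultaneously:
\begin{itemize}
\item[(I1)] $v\leftarrow-v$, \ $v\leftarrow2v$, \ $v\leftarrow v/2$, \ for $v\in\{r_1,\dots,r_d,u\}$;
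\item[(I2)] $v\leftarrow v\pm1$, \ $v\leftarrow v\pm v'$, \ for $v\in\{r_1,u\}$ and $v'\in\{r_1,\dots,r_d,u\}\setminus\{v\}$;
\item[(I3)] $u\leftarrow\sigma(u)$, \ $r_1\leftarrow r_1+\sigma(r_1)$, \ and the inverse of the latter, $r_1\leftarrow r_1-\sigma(r_1)/2$;
\item[(I4)] $y_j\leftarrow\max(y_j,u)$, \ $y_j\leftarrow\min(y_j,u)$, \ for $1\le j\le d'$;
\item[(Av)] $u\leftarrow u+\avg(r_1)$.
\end{itemize}

\begin{definition}[Routines]\label{def:routine}
A state is clean if every token, with input $x\in\Omega$, has $r=x$, $u\in[0,1]$ and $y\in[0,1]^{d'}$. A routine is a nonempty finite list of instructions which, from any clean state and for any context,
\begin{itemize}
\item[(i)] ends in a clean state,
\item[(ii)] keeps all registers in $[-4,4]$,
\item[(iii)] executes (Av) only at steps where $r_1$ is a function of the token's own input $x$ alone.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:block}
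There exists a block $F_\xi\diamond\Gamma_\theta$, of the size stated in Theorem~\ref{thm:main}, with the following property. Every infinite concatenation of routines has a code $s\in[0,1)$ such that the iterates of the block, started from $E_s$, execute its instructions in order. Each instruction takes at most two iterations, $y$ changes only when an instruction is completed, and the tokens stay in $[-8,8]^m$.
\end{lemma}

\begin{proof}
Take one head with $Q=K=0$ and $Vz=r_1$, and let $W$ be the unit vector of the coordinate $u$. Then $\Gamma_\theta$ performs (Av).

Since attention acts at every iteration, we need a way to cancel it. Let $\Psi_0$ be the identity on $(r,u,y)$, and let $\Psi_1$ negate $r_1$. Let $\Psi_2,\dots,\Psi_{\kappa-1}$ be the maps $I\circ\Psi_1$, where $I$ ranges over (I1)--(I4). Thus $\kappa=O(d+d')$. Applying $\Gamma_\theta$ and then $\Psi_0$ performs (Av). Applying successively
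\begin{equation}\label{eq:cancel}
\Gamma_\theta,\qquad\Psi_1,\qquad\Gamma_\theta,\qquad I\circ\Psi_1
\end{equation}
performs $I$, because the two attention layers add opposite quantities to $u$. By Definition~\ref{def:routine}(ii), all intermediate values lie in $[-8,8]$.

A concatenation of routines therefore corresponds to a sequence $j_1,j_2,\dots$ in $\{0,\dots,\kappa-1\}$, where the $i$-th MLP has to apply $\Psi_{j_i}$. Following \cite{siegelmann}, we define its code by
\[
s\eqdef\sum_{i\ge1}2j_i\,(2\kappa)^{-i}\in[0,1).
\]
Then $2\kappa s=2j_1+s'$, where $s'\in[0,1)$ encodes $j_2,j_3,\dots$ Hence
\[
\gamma_j(s)\eqdef\sigma(2j-2\kappa s)+\sigma(2\kappa s-2j-1)
\]
vanishes for $j=j_1$ and is at least $1$ for $j\ne j_1$. Let
\[
\Delta_j(z)\eqdef\big(\Psi_j(r,u,y),\,2\kappa s-2j\big)-z,
\]
and let $A$ be an integer that bounds every $|\Delta_j|_\infty$ on $[-8,8]^m$. We set
\begin{equation}\label{eq:mlp}
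F_\xi(z)\eqdef z+\sum_{j=0}^{\kappa-1}\Big[\sigma\big(\Delta_j(z)-A\gamma_j(s)\mathbf 1_m\big)-\sigma\big(-\Delta_j(z)-A\gamma_j(s)\mathbf 1_m\big)\Big],
\end{equation}
where $\mathbf 1_m=(1,\dots,1)$. For $z\in[-8,8]^m$, the term $j=j_1$ equals $\Delta_{j_1}(z)$ and all the others vanish. So $F_\xi$ applies $\Psi_{j_1}$ and replaces $s$ by $s'$. The claim on the iterates follows by induction.

Each $\Delta_j$ has at most three coordinates that are not identically zero. Each of them involves at most two variables and one ReLU, and the other coordinates contribute nothing to \eqref{eq:mlp}. Linear terms pass through a hidden layer by $t=\sigma(t)-\sigma(-t)$. Thus $F_\xi$ has two hidden layers and $O(\kappa+m)$ neurons and nonzero weights.
\end{proof}

\paragraph{Probes.}
A probe with $N$ terms is a function on $\Xx$ of the form
\begin{equation}\label{eq:probe}
\ell(\mu,x)=c_0+\dotp bx+\sum_{i=1}^Nc_i\int\sigma\big(\dotp{a_i}{x'}+\beta_i\big)\dd\mu(x').
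\end{equation}
Its coefficients are the numbers $c_i$, $\beta_i$ and the entries of $b$ and $a_i$. A minimum of probes can be computed although $u$ is the only free register.

\begin{lemma}\label{lem:probe}
Let $N,S\ge1$ and $\eta\in(0,1/2]$. Let $\Phi$ be the minimum of $R$ probes, each with at most $N$ terms and with coefficients in $[-S,S]$, and assume that $\Phi\le1$ on $\Xx$. Then there is a routine of at most $CRN\log(NS/\eta)$ instructions which neither reads nor changes $y$, and ends with
\[
\Phi(\mu,x)-\eta\le u\le\sigma(\Phi(\mu,x)).
\]
\end{lemma}

The proof is in Appendix~\ref{app:probe}. Next, the distance to a given input is comparable to a maximum of probes. If that input has $n$ tokens, the number of probes does not depend on the precision, and the comparison still holds against \emph{all} contexts. This is what allows one code to achieve all the rates together.

\begin{lemma}\label{lem:distance}
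Let $n\in\NN\cup\{\infty\}$ and $\delta\in(0,1/2]$. The set $\Xx_n$ contains a $\delta$-net of at most $M$ points. For every $q\in\Xx_n$, there is a maximum $D_q$ of at most $R$ probes, each with at most $N$ terms and with coefficients in $[-S,S]$, such that
\begin{equation}\label{eq:distance}
\forall p\in\Xx,\qquad\rho(p,q)-\delta\le D_q(p)\le C_n\,\rho(p,q)+\delta .
\end{equation}
Here, one can take
\begin{itemize}
\item[(a)] $M,R\le\exp(C\delta^{-d})$ and $N,S\le C\delta^{-d}$ if $n=\infty$;
\item[(b)] $M\le C_n\delta^{-nd}$ and $R,N,S\le C_n$ if $n<\infty$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:distance}. We now approximate the target from below by cones, as in McShane's extension formula \cite{mcshane}.

\begin{proposition}\label{prop:pass}
Let $h:\Xx\to[0,1]^{d'}$ be continuous, $n\in\NN\cup\{\infty\}$ and $\delta\in(0,1/2]$. There is a routine that changes $y$ only through updates $y_j\leftarrow\max(y_j,u)$ in which $0\le u\le h_j$ on all of $\Xx$, and after which
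\[
y_j\ge h_j-C_n\,\bar\omega_h(\delta)\quad\text{on }\Xx_n,\qquad1\le j\le d'.
\]
It takes at most $\tau_n(\delta)$ iterations, where $\tau_\infty(\delta)\eqdef\exp(C\delta^{-d})$ and $\tau_n(\delta)\eqdef C_n\delta^{-nd}\log(1/\delta)$ for $n<\infty$.
\end{proposition}

\begin{proof}
Let $w\eqdef\omega_h(\delta)\le1$. For each $j$ and each point $q$ of the net of Lemma~\ref{lem:distance}, put
\[
\Phi_{j,q}\eqdef h_j(q)-2w-\frac w\delta\,D_q .
\]
By \eqref{eq:modulus} in Appendix~\ref{app:basic} and by \eqref{eq:distance}, every $p\in\Xx$ satisfies
\[
h_j(q)-h_j(p)\le\Big(1+\frac{\rho(p,q)}\delta\Big)w\le\Big(2+\frac{D_q(p)}\delta\Big)w .
\]
Hence $\Phi_{j,q}\le h_j\le1$ on $\Xx$, and $\sigma(\Phi_{j,q})\le h_j$ because $h_j\ge0$. If $\rho(p,q)\le\delta$, then $D_q(p)\le(C_n+1)\delta$, and so $\Phi_{j,q}(p)\ge h_j(p)-(C_n+4)w$.

The function $\Phi_{j,q}$ is a minimum of at most $R$ probes, with at most $N$ terms and with coefficients bounded by $3+S/\delta$. For each pair $(j,q)$, run the routine of Lemma~\ref{lem:probe} with $\eta=\delta$, followed by $y_j\leftarrow\max(y_j,u)$. This gives the stated inequalities. The number of iterations is at most $CMRN\log(NS/\delta)$, which is at most $\tau_n(\delta)$ in both cases of Lemma~\ref{lem:distance}.
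\end{proof}

\paragraph{End of the proof.}
We may assume that $\tau_n(\delta)\ge1/\delta$. Set $\pi_\infty\eqdef1$ and $\pi_n\eqdef n^{-2}$, so that these weights have sum less than $3$. The list of instructions consists of rounds $i=1,2,\dots$ In round $i$, for each $n\in\NN\cup\{\infty\}$, we run the routine of Proposition~\ref{prop:pass} with $h=\Lambda^\star$ and with the smallest $\delta\in\{1/2,1/4,\dots\}$ such that
\[
\tau_n(\delta)\le\pi_n2^i,
\]
if there is one. Round $i$ involves finitely many $n$, takes at most $3\cdot2^i$ iterations, and is nonempty for large $i$. Let $s$ be the code of the whole list.

Initially $y=0$. By Proposition~\ref{prop:pass}, each coordinate of $T_{s,L}$ is nondecreasing in $L$ and never exceeds the corresponding coordinate of $\Lambda^\star$. So an error bound, once reached, holds at all later iterations.

Given $L\ge12$, choose $i$ with $6\cdot2^i\le L<12\cdot2^i$. Round $i$ is complete after $L$ iterations. Fix $n$. If $L$ exceeds a threshold depending only on $(n,d,d')$, this round contains a routine for $\Xx_n$, whose parameter $\delta$ satisfies
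\[
1/\delta\le\tau_n(\delta)\le L
\qquad\text{and}\qquad
\tau_n(\delta/2)>\pi_nL/12 .
\]
It follows that $\delta\le C(\log L)^{-1/d}$ if $n=\infty$, and $\delta\le C_n(\log L/L)^{1/(nd)}$ otherwise. The error on $\Xx_n$ is at most $C_n\bar\omega_{\Lambda^\star}(\delta)$, so \eqref{eq:modulus} gives \eqref{eq:rate-all} and \eqref{eq:rate-n}. Below the threshold, we enlarge the constants, using that the error is at most $1$ and that $\bar\omega_{\Lambda^\star}(t)\ge t$. The bound on the tokens is part of Lemma~\ref{lem:block}. \qed

\subsection{Optimality of the rates}

For $\alpha\in(0,1]$, let $\Hh^\alpha$ be the set of mappings $\Lambda:\Xx\to[0,1]$ such that $|\Lambda(p)-\Lambda(q)|\le\rho(p,q)^\alpha$ for all $p,q$. The number of parameters of a transformer is the total number of entries of its matrices and biases, counted separately in each layer.

\begin{theorem}\label{thm:lower}
There are constants $c>0$, depending on $d$, and $c_n>0$, depending on $(n,d)$, such that the following holds.
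\begin{itemize}
\item[(a)] For every $P\ge2$, there is $\Lambda^\star\in\Hh^\alpha$ such that every ReLU transformer $T$ with at most $P$ parameters satisfies $\sup_\Xx|T-\Lambda^\star|\ge c\,(\log P)^{-\alpha/d}$.
\item[(b)] For every $B\ge1$ and every family of at most $2^B$ functions on $\Xx_n$, there is $\Lambda^\star\in\Hh^\alpha$ such that every member $T$ of the family satisfies $\sup_{\Xx_n}|T-\Lambda^\star|\ge c_nB^{-\alpha/(nd)}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) allows any depth, width, number of heads and magnitude of the weights. Once unrolled, $T_{s,L}$ has $O(L)$ parameters. Hence \eqref{eq:rate-all} is sharp on $\Hh^\alpha$, and allowing $L^{O(1)}$ independent parameters can improve only the constant. As $s$ ranges over the codes, there are at most $\kappa^L$ mappings $T_{s,L}$. Part (b) thus shows that \eqref{eq:rate-n} is sharp up to the logarithm, among all methods that describe the target by $O(L)$ bits.

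\subsection{Beyond continuous mappings}

Since the network no longer changes with the precision, one can ask which mappings it computes in the limit. A mapping on a set $\Dd\subset\Xx$ is of Baire class one if it is the pointwise limit of a sequence $(\Lambda_j)_j$ of continuous mappings on $\Dd$.

\begin{theorem}\label{thm:baire}
Consider the block of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] Let $\Dd\subset\Xx$ be any nonempty set and $\Lambda^\star:\Dd\to[0,1]^{d'}$. There exists $s$ such that $T_{s,L}\to\Lambda^\star$ pointwise on $\Dd$ if and only if $\Lambda^\star$ is of Baire class one. In that case, given a sequence $(\Lambda_j)_j$ as above, one can choose a code $s$ for which the convergence is uniform on every compact subset of $\Dd$ on which $\Lambda_j\to\Lambda^\star$ uniformly.
\item[(b)] There exists one code $s$ such that $\{T_{s,L}:L\in\NN\}$ is uniformly dense in the set of all continuous mappings $\Xx\to[0,1]^{d'}$.
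\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:baire}. In part (b), the depth is the only quantity adapted to the target.

\begin{remark}[Examples]\label{rem:examples}
Let $\Lambda^\star$ be defined on $\Dd=\bigcup_{n\in\NN}\Xx_n$ and continuous on each $\Xx_n$ separately. Taking for $\Lambda_j$ a continuous extension of its restriction to $\Xx_1\cup\dots\cup\Xx_j$, we obtain convergence uniformly at each length. An example is the largest first coordinate among the tokens. This mapping is not weak$^*$ continuous, because one token among many can change it from $0$ to $1$, so it is not covered by \cite{FHP}.

Unbounded tokens are handled by applying a fixed homeomorphism $\RR^d\to(0,1)^d$ before $E_s$. Part (a), with $\Lambda_j=\Lambda^\star$, then applies to every narrowly continuous mapping $\Pp(\RR^d)\times\RR^d\to[0,1]^{d'}$. The convergence is uniform on compact sets, and no moment assumption is needed.
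\end{remark}

\section{Universality in the masked case}

\subsection{Causal contexts and main result}

In the masked setting of \cite{FHP}, each token carries a time $t\in[0,1]$, which the layers leave unchanged. A context is a measure $\mu\in\Pp(\Omega\times[0,1])$. For a token at time $t$, both integrals in \eqref{eq:att} are restricted to the tokens of time at most $t$. We call $t$ admissible if $\mu(\Omega\times[0,t])>0$, which holds for $\mu$-almost every token. For such $t$, let $\mu^t\in\Pp(\Omega)$ be the law of the space variable given that the time is at most $t$. We write $T^{\mathrm{mask}}_{s,L}$ for the network \eqref{eq:looped} with masked attention.

\begin{theorem}\label{thm:masked}
For the block of Theorem~\ref{thm:main}, every code $s$ and every $L$, one has
\[
T^{\mathrm{mask}}_{s,L}(\mu,x,t)=T_{s,L}(\mu^t,x)
\]
for all $\mu\in\Pp(\Omega\times[0,1])$, $x\in\Omega$ and admissible $t$. In particular, if $s$ is the code constructed for $\Lambda^\star$ in Theorem~\ref{thm:main}, then for $L\ge2$,
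\[
\big|T^{\mathrm{mask}}_{s,L}(\mu,x,t)-\Lambda^\star(\mu^t,x)\big|_\infty\le C\,\bar\omega_{\Lambda^\star}\big((\log L)^{-1/d}\big).
\]
\end{theorem}

For a finite sequence with increasing times, the input $(\mu^{t_i},x_i)$ of the $i$-th token belongs to $\Xx_i$. The bound \eqref{eq:rate-n} therefore applies to it with $n=i$, whatever the length of the sequence.

\begin{remark}[Targets that depend on the order]
The measure $\mu^t$ forgets the order of the past tokens. To retain it, append the time to each token, as in \cite{FHP2}, and use the theorem in dimension $d+1$. This covers every continuous function of $(x,t)$ and of the space-time law of the past. Unlike \cite[Theorem~2]{FHP}, it requires neither Lipschitz regularity in time nor an atom at time zero. That theorem does not give the time to the network as a coordinate, so the two masked statements concern different inputs.
\end{remark}

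\subsection{Proof of Theorem~\ref{thm:masked}}

We show by induction that, after each instruction, the token $(x,t)$ is in the same state as in the unmasked run on $(\mu^t,x)$. This holds after $E_s$.

Consider an instruction in (I1)--(I4), executed through \eqref{eq:cancel}. The first attention layer adds to $u$ the mean of $r_1$ over the tokens of time at most $t$. By the induction hypothesis this mean lies in $[-4,4]$, so the token stays in $[-8,8]^m$ and \eqref{eq:mlp} acts as before. The register $r_1$ is then negated in every token, so the second attention layer subtracts the same quantity. The instruction is thus executed correctly.

Consider now (Av). By Definition~\ref{def:routine}(iii), at this step $r_1=\varphi(x)$ for a function $\varphi$ that does not depend on the context. Masked attention therefore adds $\int\varphi\dd\mu^t$ to $u$, as in the unmasked run on $\mu^t$.

Since $y$ changes only when an instruction is completed, the outputs agree for every $L$. \qed

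\section*{Conclusion and Discussion}

One small block, with a single head, computes in the limit every continuous in-context mapping, for any number of tokens and at the optimal worst-case rate. This is a statement about expressivity in exact arithmetic. The iteration expands perturbations of $s$, and we make no claim that $s$ can be found by training. We do not know whether the dimension $d+d'+2$ can be lowered while keeping convergence along all iterations, nor whether the logarithm in \eqref{eq:rate-n} can be removed. We have not optimized the dependence of $C_n$ on $n$.

\appendix
\section*{Appendix}

\section{Basic notions}\label{app:basic}

\paragraph{Wasserstein distance.}
By Kantorovich--Rubinstein duality, $W_1(\mu,\nu)$ is the maximum of $\int f\dd(\mu-\nu)$ over the $1$-Lipschitz functions $f:\Omega\to\RR$ with $f(0)=0$. Thus $\rho$ is induced by a norm on the convex set $\Xx$. Cutting a segment into equal pieces gives
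\begin{equation}\label{eq:modulus}
\omega_h(t)\le(1+t/\delta)\,\omega_h(\delta)\qquad\text{for all }t,\delta>0,
\end{equation}
and the same inequality holds for $\bar\omega_h$.

\paragraph{Shallow networks.}
We use \cite[Corollary~2.4(3)]{YZ} in the following case. On the unit ball of $\RR^d$, a function bounded by $1$ and $1$-Lipschitz is uniformly within $C\max(N^{-1/d},S^{-2/(d+1)})$ of a sum $\sum_{i=1}^Nc_i\sigma(\dotp{a_i}{\cdot}+\beta_i)$ with $|(a_i,\beta_i)|=1$ and $\sum_i|c_i|\le S$. After rescaling, for $\delta\in(0,1)$, every $1$-Lipschitz $f$ on $\Omega$ with $f(0)=0$ is within $\delta$ of a sum of this form whose number of terms and coefficients are bounded by $C\delta^{-d}$.

\paragraph{VC dimension.}
Consider a family of $\{0,1\}$-valued functions with $P$ real parameters. If it can be evaluated with at most $t$ arithmetic operations, exponentials and comparisons, then its VC dimension is $O(P^2t^2)$ \cite[Theorem~8.14]{AB}. By Sauer's lemma, a family of VC dimension $v$ cuts out at most $(|E|+1)^v$ subsets of a finite set $E$.

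\section{Proofs in Section~\ref{sec:unmasked}}

\subsection{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

\noindent\textbf{[Step A] Dyadic operations.}
Let $J\ge1$ and $c\in2^{-J}\mathbb Z\cap[-1,1]$, and let $v,v'$ be as in (I2). We claim that each of the operations
\begin{equation}\label{eq:macros}
v\leftarrow v+cv',\qquad u\leftarrow u+c\avg(r_1),\qquad v\leftarrow v+c
\end{equation}
can be performed with $O(J)$ instructions, all other registers being restored.

Write $|c|=\sum_{i=0}^J\epsilon_i2^{-i}$ with $\epsilon_i\in\{0,1\}$. For the first operation, go through $i=0,\dots,J$: add $\operatorname{sign}(c)v'$ to $v$ if $\epsilon_i=1$, and then halve $v'$. At the end, double $v'$ exactly $J+1$ times. The second operation is obtained in the same way, with $v'=r_1$ and with (Av) in place of the addition. If $c<0$, we negate $r_1$ before and after. For the third, let $v'$ be the other register in $\{r_1,u\}$, and perform
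\[
v\leftarrow v-cv',\qquad v'\leftarrow v'+1,\qquad v\leftarrow v+cv',\qquad v'\leftarrow v'-1 .
\]
If the registers lie in $[-2,2]$ before and after one of the operations \eqref{eq:macros}, then they lie in $[-4,4]$ throughout it.

\medskip
\noindent\textbf{[Step B] Rounding.}
Let $\ell$ be one of the probes, and first subtract $\eta/2$ from it. Consider one of its terms, with integrand $c\,\sigma(\dotp a\cdot+\beta)$ and $a=(a^1,\dots,a^d)$. Change $a^1$ by at most $\eta/(4NS)$ so that $|a^1|\ge\eta/(4NS)$. Doing so in all terms changes the probe by at most $\eta/4$.

By homogeneity of $\sigma$, we may multiply $(a,\beta)$ by a positive number and divide $c$ by that number. Choose it so that $|a^1|$ becomes an integer power of $2$ and $|a|_1+|\beta|\in(1/4,1/2]$. After this, $|c|\le CS^2$ and $|a^1|\ge\eta/(CNS^2)$.

Finally, round all the other coefficients of the probe toward zero, to multiples of $2^{-J}$. For a suitable $J\le C\log(NS/\eta)$, we have $|a^1|\ge2^{-J}$ in every term, and the rounding changes the probe by at most $\eta/4$. The resulting probe $\tilde\ell$ satisfies
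\[
\ell-\eta\le\tilde\ell\le\ell\quad\text{on }\Xx .
\]
Choose $J'\le C\log(NS/\eta)$, common to all the probes, such that the outer coefficients of each $\hat\ell\eqdef2^{-J'}\tilde\ell$ satisfy $|c_0|+|b|_1+\sum_{i\ge1}|c_i|\le1/2$.

\medskip
\noindent\textbf{[Step C] Adding a probe to $u$.}
Assume that $r=x$ and $|u|\le1$. The part $c_0+\dotp bx$ of $\hat\ell$ is added to $u$ by \eqref{eq:macros}. Consider a term $c\int\sigma(\varphi)\dd\mu$, where $\varphi=\dotp a\cdot+\beta$. Multiply $r_1$ by $a^1$ using (I1), and add $a^2r_2,\dots,a^dr_d$ and $\beta$ to it using \eqref{eq:macros}. Now $r_1=\varphi(x)\in[-1/2,1/2]$. The operations
\[
u\leftarrow u-c\avg(r_1),\qquad r_1\leftarrow r_1+\sigma(r_1),\qquad u\leftarrow u+c\avg(r_1)
\]
add exactly $c\int\sigma(\varphi)\dd\mu$ to $u$. Every change made to $r_1$ has an inverse of the same kind, so we can then restore $r=x$.

We have performed $u\leftarrow u+\hat\ell(\mu,x)$ with at most $CN(J+J')$ instructions. Between the operations \eqref{eq:macros}, one has $|r|_\infty\le1$, and $u$ is within $1/2$ of its initial value. Whenever (Av) is executed, $r_1$ is a fixed multiple of $\varphi(x)$ or of $\varphi(x)+\sigma(\varphi(x))$.

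\medskip
\noindent\textbf{[Step D] Taking the minimum.}
Starting from a clean state, negate $u$ and apply $\sigma$, which gives $u=0$. Add the first probe $\hat\ell$. For each further probe, use the identity
\[
\min(u,\hat\ell)=\hat\ell-\sigma(\hat\ell-u),
\]
as in \cite{hanin}. That is, negate $u$, add $\hat\ell$, apply $\sigma$, negate $u$, and add $\hat\ell$ again. Since every $|\hat\ell|$ is at most $1/2$, Step~C always starts with $|u|\le1$.

At the end, apply $\sigma$ and double $u$ exactly $J'$ times. This gives $u=\sigma(\min\tilde\ell)$, which lies between $\Phi-\eta$ and $\sigma(\Phi)$, and also in $[0,1]$. The final state is clean. Conditions (ii) and (iii) of Definition~\ref{def:routine} follow from Steps~A and~C, and the total length is at most $CRN\log(NS/\eta)$. \qed

\subsection{Proof of Lemma~\ref{lem:distance}}\label{app:distance}

\noindent\textbf{Case (a): the net.}
We use the standard dyadic estimate for $W_1$; see for instance \cite{weed}. Let $\mu_j\in\RR^{2^{jd}}$ list the masses that $\mu$ gives to the cells of a dyadic partition of $\Omega$ into cubes of side $2^{-j}$. For a $1$-Lipschitz $f$, let $f_j$ be equal on each cell to the value of $f$ at its center. The decomposition $f=f_0+\sum_{j=1}^J(f_j-f_{j-1})+(f-f_J)$ gives
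\[
W_1(\mu,\nu)\le\sqrt d\,\Big(2^{-J}+\sum_{j=1}^J2^{-j}|\mu_j-\nu_j|_1\Big).
\]
The unit $\ell^1$ ball of $\RR^{2^{jd}}$ is covered by at most $(3\cdot4^{J-j})^{2^{jd}}$ balls of radius $4^{j-J}$. Hence $\Pp(\Omega)$ is covered by at most
\[
\prod_{j=1}^J(3\cdot4^{J-j})^{2^{jd}}\le\exp(C2^{Jd})
\]
sets of diameter at most $5\sqrt d\,2^{-J}$. Taking $2^{-J}$ of order $\delta$, and a grid in $\Omega$, gives the bound on $M$.

\medskip
\noindent\textbf{Case (a): the probes.}
Let $q=(\nu,\bar x)$. For each $q'$ in a $\delta/3$-net of $\Xx$, duality provides a $1$-Lipschitz $f$ with $f(0)=0$ and a vector $b$ with $|b|\le1$ such that
\[
\ell_{q'}(\mu,x)\eqdef\int f\dd(\mu-\nu)+\dotp b{x-\bar x}
\]
equals $\rho(q',q)$ at $q'$. This function vanishes at $q$ and is $1$-Lipschitz for $\rho$. Therefore
\[
\rho(p,q)-2\delta/3\le\max_{q'}\ell_{q'}(p)\le\rho(p,q)\qquad\text{for all }p\in\Xx .
\]
Replace each $f$ by a shallow network within $\delta/6$ of it, as in Appendix~\ref{app:basic}. This turns $\ell_{q'}$ into a probe with $N,S\le C\delta^{-d}$, and changes it by at most $\delta/3$. The maximum of these probes satisfies \eqref{eq:distance}.

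\medskip
\noindent\textbf{Case (b).}
The net is obtained by placing the $n$ tokens on a grid of mesh of order $\delta$. For the probes, we use the fact that the distance to a discrete measure is controlled by one-dimensional projections. Comparisons of this kind appear in \cite{park}; we prove the version that we need.

There exist $c>0$ and a finite set $U$ of unit vectors, depending only on $(n,d)$, with the following property:
\begin{equation}\label{eq:directions}
\text{for any }n^2\text{ vectors }v_i\in\RR^d,\text{ some }e\in U\text{ satisfies }|\dotp e{v_i}|\ge c|v_i|\text{ for all }i .
\end{equation}
Indeed, for small $c$, a uniformly random unit vector $e$ satisfies $|\dotp ev|<2c|v|$ with probability less than $n^{-2}$, whatever $v$. By a union bound, some unit vector works with $2c$ in place of $c$. It then suffices to let $U$ be a $c$-net of the sphere.

Let $q=(\nu,\bar x)\in\Xx_n$, and let $Z$ be the support of $\nu$. Define
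\[
\varphi_0(x')\eqdef\frac1c\sum_{e\in U}\min_{a\in Z}|\dotp e{x'-a}| .
\]
This function vanishes on $Z$. Applying \eqref{eq:directions} to the vectors $x'-a$ shows that $\varphi_0\ge\dist(\cdot,Z)$.

Next apply \eqref{eq:directions} to the differences of points of $Z$. We obtain $e\in U$ and an ordering $a_1,\dots,a_{n'}$ of $Z$, with $n'\le n$, such that $t_i\eqdef\dotp e{a_i}$ satisfies $t_{i+1}-t_i\ge c|a_{i+1}-a_i|>0$. For $1\le i<n'$, put
\[
\varphi_i(x')\eqdef\sigma(\dotp e{x'}-t_i)-\sigma(\dotp e{x'}-t_{i+1}).
\]
Let $f$ be $1$-Lipschitz. The function
\[
g\eqdef f(a_1)+\sum_{1\le i<n'}\frac{f(a_{i+1})-f(a_i)}{t_{i+1}-t_i}\,\varphi_i
\]
agrees with $f$ on $Z$. The quotients are bounded by $1/c$, so $g$ is $(1/c)$-Lipschitz. Hence $|f-g|\le(1+1/c)\varphi_0$. Writing $f=(f-g)+g$ and taking the supremum over $f$, we see that
\[
D_q(\mu,x)\eqdef\Big(1+\frac1c\Big)\int\varphi_0\dd(\mu-\nu)+\frac1c\sum_{1\le i<n'}\Big|\int\varphi_i\dd(\mu-\nu)\Big|+|x-\bar x|_1
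\]
is at least $\rho((\mu,x),q)$. It is at most $C_n\rho((\mu,x),q)$, because all the $\varphi_i$ are $C_n$-Lipschitz.

Each summand of $\varphi_0$ is a piecewise linear function of one projection, with slopes $\pm1$ and at most $2n-1$ breakpoints, all in $[-\sqrt d,\sqrt d]$. It is thus a combination of at most $2n$ ReLU ridge functions with bounded coefficients. Expanding the absolute values as maxima over signs shows that $D_q$ is a maximum of at most $2^{n-1+d}$ probes with $N,S\le C_n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We follow the shattering method used for MLPs in \cite{yarotsky}. Let $\delta\le1$, and let $E\subset\Xx$ be a finite set whose points are at mutual distance at least $\delta$. For $E'\subset E$, the mapping
\[
p\mapsto\min\big(\delta,\dist(p,E\setminus E')\big)^\alpha,
\]
with $\dist(p,\emptyset)=\infty$, belongs to $\Hh^\alpha$. It equals $\delta^\alpha$ on $E'$ and $0$ on $E\setminus E'$. Suppose that a family of functions $T$ approximates each element of $\Hh^\alpha$ on $E$ with error less than $\delta^\alpha/2$. Then the sets $\{T>\delta^\alpha/2\}$ cut out all $2^{|E|}$ subsets of $E$.

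\medskip
\noindent\textbf{Part (a).}
Let $G\in\NN$ and $n=G^d$. For each $a\in\{0,1/G,\dots,(G-1)/G\}^d$, place a token either at $a$ or at $a+(1/(2G),0,\dots,0)$. Two empirical measures that differ in at least $n/4$ of these choices are at distance at least $\delta\eqdef1/(8G)$ in $W_1$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ contains a fraction at most $e^{-n/8}$ of all choices. A greedy selection, with the query fixed at $0$, thus gives a $\delta$-separated set $E$ with $e^{n/8}\le|E|\le2^n$.

There are at most $(CP)^{CP}$ architectures with at most $P$ parameters. Each of them is evaluated on $n$ tokens and one query with $O(n^2P)$ operations, the factors $1/\sqrt k$ being absorbed in the matrices $Q^h$. After thresholding, each therefore has VC dimension $O(n^4P^4)$. If together they cut out all subsets of $E$, Sauer's lemma gives
\[
e^{n/8}\le|E|\le Cn^5P^4 .
\]
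This is false for $G=\lceil(C'\log P)^{1/d}\rceil$ with $C'$ large enough. So some target in $\Hh^\alpha$ has error at least $\delta^\alpha/2\ge c(\log P)^{-\alpha/d}$.

\medskip
\noindent\textbf{Part (b).}
Fix $n$ cubes in $\Omega$, with a common side $\lambda$ depending on $(n,d)$ and with mutual distances at least $\lambda$. Let $G\eqdef\lfloor B^{1/(nd)}\rfloor+1$. Place the $i$-th token on a grid of $G^d$ points with spacing $\lambda/G$ in the $i$-th cube. Of two distinct configurations, one has an atom of mass $1/n$ at distance at least $\lambda/G$ from the support of the other. We obtain a set $E\subset\Xx_n$ that is $\delta$-separated for $\delta=\lambda/(nG)$, with $|E|=G^{nd}>B$. A family of at most $2^B$ functions cannot cut out all its subsets, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:baire}}\label{app:baire}

We first show that the iterates can follow any sequence of continuous mappings.

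\begin{lemma}\label{lem:track}
Let $h^k:\Xx\to[0,1]^{d'}$ be continuous for $k\ge1$. There exist a code $s$ and integers $L_1<L_2<\dots$ such that $\sup_\Xx|T_{s,L_k}-h^k|_\infty\le1/k$. Moreover, for $L_k\le L\le L_{k+1}$ and at every input, each coordinate of $T_{s,L}$ lies between those of $T_{s,L_k}$ and $h^{k+1}$.
\end{lemma}

\begin{proof}
At stage $k$, run the routine of Proposition~\ref{prop:pass} for $h^k$, with $n=\infty$ and with $\delta$ so small that it ends with $y_j\ge h^k_j-1/k$. Then run the corresponding routine for $\mathbf 1_{d'}-h^k$, replacing each update of $y_j$ by
\[
u\leftarrow-u,\qquad u\leftarrow u+1,\qquad y_j\leftarrow\min(y_j,u).
\]
In these new updates one has $h_j^k\le u\le1$. At each input, the construction of that routine shows that one of these values is at most $h^k_j+1/k$. Thus every update of the stage either leaves $y_j$ unchanged or moves it toward $h_j^k$ without crossing it, and at the end $|y_j-h^k_j|\le1/k$. Let $s$ be the code of the concatenated stages, and let $L_k$ be the iteration at which stage $k$ ends.
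\end{proof}

For part (b), apply the lemma to a sequence $(h^k)_k$ that visits infinitely often each element of a countable dense set of continuous mappings $\Xx\to[0,1]^{d'}$. Such a set exists because $\Xx$ is a compact metric space.

In part (a), the condition is necessary because each $T_{s,L}$ is continuous. For the converse, by Lemma~\ref{lem:track}, it suffices to find mappings $h^k$ that are continuous on the whole of $\Xx$ and converge to $\Lambda^\star$ on $\Dd$ in the required sense. We work with one coordinate, and clip the $\Lambda_j$ to $[0,1]$. For $p\in\Xx$, define
\begin{align*}
a_{j,k}(p)&\eqdef\min\Big(1,\ \inf_{q\in\Dd}\big(\Lambda_j(q)+k\rho(p,q)\big)\Big),\\
b_{j,k}(p)&\eqdef\max\Big(0,\ \sup_{q\in\Dd}\big(\Lambda_j(q)-k\rho(p,q)\big)\Big).
\end{align*}
These functions are Lipschitz on $\Xx$, with values in $[0,1]$. On $\Dd$, we have $a_{j,k}\le\Lambda_j\le b_{j,k}$. Since $\Lambda_j$ is bounded and continuous, both bounds converge monotonically to it as $k\to\infty$. For fixed $k$, set
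\[
g_0\eqdef0,\qquad g_j\eqdef\min\big(b_{j,k},\max(a_{j,k},g_{j-1})\big)\quad(1\le j\le k),\qquad h^k\eqdef g_k .
\]
Then $h^k:\Xx\to[0,1]$ is continuous. On $\Dd$, the value $g_j$ belongs to $[a_{j,k},b_{j,k}]$ and lies between $g_{j-1}$ and $\Lambda_j$. Hence, for all $k\ge J$,
\[
|h^k-\Lambda^\star|\le(b_{J,k}-a_{J,k})+\sup_{j\ge J}|\Lambda_j-\Lambda^\star|\quad\text{on }\Dd .
\]
Letting $k\to\infty$ and then $J\to\infty$ gives pointwise convergence. By Dini's theorem, the first term tends to zero uniformly on compact subsets of $\Dd$. This gives the statement on uniform convergence. \qed

\end{document}
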